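\documentclass{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\begin{center}
{\LARGE\bfseries Minimax rates for convolutional neural network image classifiers in a hierarchical model with unknown pooling}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
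Image classification is studied in a hierarchical model whose pooling operators are unknown members of arbitrary families of nonexpansive maps. A convolutional neural network classifier is shown to have excess risk of order $n^{-p/(2p+4)}+\eps_n$, where $p$ is the smoothness and $\eps_n$ is determined by the supremum norm entropy of the families. The bound is uniform in the image size and improves under a margin condition. For max-pooling $\eps_n=0$, which gives the rate of Walter (2021) without the factor $\sqrt{\log(d_1d_2)}\,(\log n)^2$. For every family, a matching lower bound holds once the image and the next pooling window are large. For pooling with unknown rank weights the exponent changes at $p=4$. Up to logarithmic factors, the rates for rank weights and for deformation costs are also attained by networks which use subsampling as their only local pooling.

\section{Introduction}
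\subsection{Deep convolutional networks}
A convolutional network alternates between detecting local features and pooling them over neighborhoods. Walter (2021) gave a statistical model for this design. In it the a posteriori probability of a $d_1\times d_2$ image is built from $(p,C)$-smooth functions of four variables and from maxima over dyadic squares. His Theorem 1 bounds the excess misclassification risk of three least squares network classifiers by
\begin{equation}\label{walter}
c\cdot\sqrt{\log(d_1d_2)}\cdot(\log n)^2\cdot n^{-\frac{p}{2p+4}}.
\end{equation}

The features in this model are unknown, but the pooling is prescribed. This is restrictive. A maximum records whether a part occurs somewhere, while the evidence for a texture is closer to an average or a quantile. A part may also count for less the further it is from its usual position. Accordingly, applications use weighted sums of order statistics (Yager (1988), Kolesnikov and Lampert (2016)) and maxima with learned deformation costs (Girshick et al.\ (2015)). We determine how much it costs to learn the pooling from the data.

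\subsection{Main results in this article}
We replace each maximum in the model by an unknown member of an arbitrary family of operators which are nonexpansive in the supremum norm and reproduce constants. We also drop the arithmetic conditions on the sizes of the windows and of the image. Let $H(\eps)$ be the supremum norm entropy of the families, let $\alpha\ge0$ be the margin exponent, and let $\eps_n$ balance $H(\eps)$ against $n\eps^{2+\alpha}$. Theorem \ref{th1} gives a convolutional network classifier whose excess risk is at most a constant times
\begin{equation}\label{rate}
\Big(n^{-\frac{p}{(2+\alpha)p+4}}+\eps_n\Big)^{1+\alpha}.
\end{equation}
The classifier does not use $p$ or $\alpha$. The constant does not depend on the image size, the window sizes or the families. Under the assumptions of Walter (2021) we may take $\alpha=0$ and $\eps_n=0$, so \eqref{walter} is replaced by $c\cdot n^{-p/(2p+4)}$.

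Theorem \ref{th2} shows that, as a bound which is uniform in the image and window sizes, \eqref{rate} is optimal for \emph{every} family. In most learning problems the supremum norm entropy gives only upper bounds. Here it is also necessary, because one local and one global maximum can together read off each binary digit of the index of an operator in a packing.

Corollary \ref{co1} evaluates the minimax rate for four families. For example, unknown rank weights on windows of $m\ge n^{1/3}$ pixels lead, for large images and a large subsequent window, to the rate
\[
n^{-\frac{p}{2p+4}}+\min\Big\{1,\Big(\frac{\log(2m^3/n)}{n}\Big)^{1/3}\Big\}.
\]
Finally, Theorem \ref{th3} shows that ordinary convolutions and subsampling suffice to learn rank weights and deformation costs, at the price of a logarithmic factor.

\subsection{Discussion of related results}
The hierarchical max-pooling model is due to Kohler, Krzy\.zak and Walter (2020). It has been studied with the cross-entropy loss (Kohler and Langer (2020)), with rotations (Kohler and Walter (2022)) and with stochastic gradient descent (Kohler, Krzy\.zak and S\"anger (2024)). Kohler, Krzy\.zak and Walter (2024) treat average-pooling. In all these papers the pooling operator is given.

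The closest result on optimal rates is that of Zhang, Shi and Zhou (2025). For compositions of maxima and of smooth functions of few variables, in a fixed input dimension, they identify the minimax rate, which in our situation is \eqref{rate} with $\eps_n=0$. They attain it with a special estimator, and up to a logarithmic factor with ReLU networks. The exponent for max-pooling is therefore known. Their class has no unknown nonsmooth components with many arguments, which are our subject.

Risk minimization over a supremum norm net under the margin condition of Tsybakov (2004) goes back to Audibert and Tsybakov (2007). The statistical part of Theorem \ref{th1} and the construction for Theorem \ref{th2} a) follow their ideas. Regression rates without logarithmic factors for fully connected networks were obtained by Ou and B\"olcskei (2024) for univariate Lipschitz functions and by Nagler (2026) for H\"older classes. Beknazaryan (2022) uses weights from a fixed finite set. Our Lemma \ref{le1} encodes a function by higher order differences, an idea found in Kolmogorov and Tikhomirov (1959) and in Nagler (2026), and it uses the multiplication network of Yarotsky (2017).

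Sabato and Tishby (2012), Attias and Kontorovich (2021) and Vardi, Shamir and Srebro (2022) bound the complexity of classes formed with one fixed Lipschitz aggregation rule. Dutta, Safran and Valiant (2026) approximate the median by fully connected networks. To our knowledge, minimax rates for an unknown pooling operator have not been determined before.

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, $\sigma(t)=\max\{t,0\}$ and $\clip(t)=\min\{\sigma(t),1\}$. The unit vectors are $e_i$, the vector of ones is $\one$, and $v_{(1)}\ge\dots\ge v_{(m)}$ are the ordered entries of $v\in\R^m$. Let $p=q+s$ with $q\in\N_0$ and $s\in(0,1]$. A function on $\R^4$ is $(p,C)$-smooth if its partial derivatives of order $q$ exist and are H\"older continuous with exponent $s$ and constant $C$. The letter $c$ denotes positive constants which may change from line to line, and $\asymp$ means equality up to such factors.

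\subsection{Outline}
Section \ref{se2} defines the model and Section \ref{se3} the classifiers. Section \ref{se4} states the results. All proofs are in the Supplement.

\section{Hierarchical models with unknown pooling}\label{se2}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be independent and identically distributed with values in $[0,1]^{[d_1]\times[d_2]}\times\{0,1\}$, and let $\eta(x)=\PROB\{Y=1|X=x\}$. A real function $f$ predicts class $1$ where $f\ge1/2$. Its excess misclassification risk is
\[
\cE(f)=\E\big\{|2\eta(X)-1|\cdot 1_{D_f}(X)\big\},\qquad
D_f=\big\{x:1_{\{f(x)\ge1/2\}}\ne1_{\{\eta(x)\ge1/2\}}\big\}.
\]
The margin condition with exponent $\alpha\in[0,\infty)$ is
\begin{equation}\label{margin}
\PROB\{|\eta(X)-1/2|\le t\}\le c_0t^\alpha\qquad(t>0).
\end{equation}
For $\alpha=0$ and $c_0=1$ it holds for every distribution.

\begin{definition}
A \textbf{pooling operator} of size $m$ is a map $P:[0,1]^m\to[0,1]$ with $|P(v)-P(v')|\le\|v-v'\|_\infty$ and $P(t\one)=t$ for all $v,v'\in[0,1]^m$ and $t\in[0,1]$.
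\end{definition}

Each of the following families contains the maximum.
\begin{itemize}
\item[(E1)] \emph{All} pooling operators of size $m$.
\item[(E2)] \emph{Convex windows:} $P(v)=\max_{u\in S}v_u$, where $m=\nu^2$ and $S$ is a nonempty intersection of $[\nu]^2$ with a convex set.
\item[(E3)] \emph{Deformation costs:} $P(v)=\max_j(v_j-\gamma_j)$, where $\gamma\in[0,1]^m$ and $\min_j\gamma_j=0$.
\item[(E4)] \emph{Rank weights:} $P(v)=\sum_jw_jv_{(j)}$, where $w_j\ge0$ and $\sum_jw_j=1$. This includes averages, quantiles and trimmed means.
\end{itemize}

A \emph{geometry} consists of $d_1,d_2$, a level $l\in\N$, distances $\delta_0,\dots,\delta_{l-1}\in\N$ and window sizes $n_1,\dots,n_{l-1}\in\N$. Set $n_0=1$, $d_i(0)=d_i$ and
\[
d_i(k)=\lfloor d_i(k-1)/n_{k-1}\rfloor-\delta_{k-1}\qquad(k\in[l],\ i=1,2).
\]
We require $d_1(l),d_2(l)\ge1$. Let $I_k=[d_1(k)]\times[d_2(k)]$. For $k<l$ let $J_k=[\lfloor d_1(k)/n_k\rfloor]\times[\lfloor d_2(k)/n_k\rfloor]$, and give each $u\in J_k$ the window
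\[
N^{(k)}_u=n_k\cdot(u-\one)+[n_k]^2\subseteq I_k.
\]
Put $m_k=n_k^2$ for $k<l$ and $m_l=|I_l|$. For $k\in[l]$ let $\cP_k$ be any family of pooling operators of size $m_k$ which contains the maximum.

\begin{definition}\label{de2}
Let $b\in\N$, $p\ge1$ and $C>0$. The function $\eta$ satisfies a \textbf{hierarchical model with pooling families} $\cP_1,\dots,\cP_l$ if there are $b_0,\dots,b_l\in[b]$ with $b_0=b_l=1$ and, for $k\in[l]$ and $s\in[b_k]$, a $(p,C)$-smooth function $g_{k,s}:\R^4\to[0,1]$, indices $r_i=r_i(k,s)\in[b_{k-1}]$ and an operator $P_{k,s}\in\cP_k$ such that, with $z_{0,1}=x$ and $\delta=\delta_{k-1}$,
\begin{align*}
y_{k,s}(u)&=g_{k,s}\big(z_{k-1,r_1}(u),\,z_{k-1,r_2}(u+\delta e_1),\\
&\hspace{2cm}z_{k-1,r_3}(u+\delta e_2),\,z_{k-1,r_4}(u+\delta\one)\big)&&(u\in I_k),\\
z_{k,s}(u)&=P_{k,s}\big((y_{k,s}(u'))_{u'\in N_u^{(k)}}\big)&&(u\in J_k,\ k<l),\\
\eta(x)&=P_{l,1}\big((y_{l,1}(u))_{u\in I_l}\big).
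\end{align*}
The class of all distributions of $(X,Y)$ which satisfy this model and \eqref{margin} is denoted by $\cH$.
\end{definition}

\noindent\textbf{Remark 1.} Theorem 1 of Walter (2021) concerns the case in which all $\cP_k$ equal $\{\max\}$, the $n_k$ are powers of two, $\delta_k=2^k/(n_0\cdots n_k)$ and $2^l$ divides $d_i+1$. There $n_k$ divides $d_i(k)$ by his Lemma 8, so it makes no difference that he rounds up and we round down.

\medskip
Let $\M_k(\eps)$ be the largest size of a subset of $\cP_k$ whose elements have mutual supremum norm distances of at least $\eps$. It is finite by the Arzel\`a--Ascoli theorem. Define
\[
H(\eps)=\max_{k\in[l]}\log_2\M_k(\eps),\qquad
\eps_n=\inf\{\eps>0:H(\eps)\le n\eps^{2+\alpha}\},\qquad
\rho_n=n^{-\frac{p}{(2+\alpha)p+4}}.
\]
Then $\eps_n\le1$ and $\rho_n^{-4/p}=n\rho_n^{2+\alpha}$. The inequality $H(\eps)\le n\eps^{2+\alpha}$ holds for $\eps>\eps_n$ and fails for $0<\eps<\eps_n$.

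\section{Convolutional neural network image classifiers}\label{se3}
\subsection{Convolutional blocks}
A convolutional layer with filter size $M$ maps an array $x$, indexed by positions $u$ in a rectangle $I$ and by channels $s'$, to the array with entries
\[
\sigma\Big(\sum_{s'}\ \sum_{t\in\{0,\dots,M-1\}^2,\ u+t\in I}w_{t,s',s}\cdot x_{u+t,s'}+w_s\Big).
\]
A block is a composition of such layers. All weights, including the biases $w_s$, are taken from
\[
\A=\{0,\pm\tfrac12,\pm1,\pm2\}.
\]

\subsection{Pooling and subsampling layers}
For $j\in\N$ fix a set $\cP_k(j)\subseteq\cP_k$ of $\M_k(1/j)$ operators with mutual distances of at least $1/j$. By maximality, each element of $\cP_k$ is within $1/j$ of this set. A \emph{trainable pooling layer} $\pi_k$ has one operator from $\cP_k(j)$ for each channel. It applies this operator to every window $N_u^{(k)}$ if $k<l$, and to all of $I_l$ if $k=l$. For nonnegative $v$ with $a=\|v\|_\infty>1$ we put $P(v)=aP(v/a)$, so that the maximum keeps its usual meaning.

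The \emph{subsampling layer} $f_{sub}^{(\nu)}$ returns at position $u$ the entries at position $\nu\cdot(u-\one)+\one$.

\subsection{Two classes of convolutional neural networks}
The class $\F(\kappa,z,j)$ consists of the first output channels of the maps
\[
\pi_l\circ o_l\circ\dots\circ\pi_1\circ o_1.
\]
Here $o_k$ is a block on $J_{k-1}$ with $z$ layers and $\kappa$ channels, and its output is restricted to $I_k$. Its first layer has nonzero filter weights only at $t\in\{0,\delta_{k-1}\}^2$, and its other layers have filter size $1$. Hence
\begin{equation}\label{cardF}
\log_2|\F(\kappa,z,j)|\le lz\kappa(4\kappa+1)\log_27+l\kappa H(1/j).
\end{equation}

Let $M=\max\{n_1,\dots,n_{l-1},\delta_0+1,\dots,\delta_{l-1}+1\}$. The class $\G(t)$ consists of the functions
\[
x\mapsto\max_{u\in I_l}\Big(o_l\circ f_{sub}^{(n_{l-1})}\circ o_{l-1}\circ\dots\circ f_{sub}^{(n_1)}\circ o_1(x)\Big)_{u,1},
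\]
where each block has at most $t$ layers, $t$ channels and filter size $M$, and at most $t$ weights in total are nonzero. This is a sparse version of the second architecture in Walter (2021). It does not involve the families $\cP_k$. There are $t^l$ choices of depths and at most $2lM^2t^3$ weights, so
\begin{equation}\label{cardG}
|\G(t)|\le t^l\cdot(1+12lM^2t^3)^t.
\end{equation}

\subsection{Convolutional neural network image classifiers}
For each $(\kappa,z,j)\in[n]^3$ choose a function in $\F(\kappa,z,j)$ with the fewest misclassifications on the first $\lfloor n/2\rfloor$ observations. Among these $n^3$ functions let $f_n$ be one with the fewest misclassifications on the remaining observations. Ties are broken in a fixed order.

Define $f_n^{LS}$ in the same way, with the loss $|y-\clip(f(x))|^2$ in both steps. Define $f_n^{sub}$ like $f_n$, with the classes $\G(t)$, $t\in[n]$.

\section{Main results}\label{se4}
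\begin{theorem}\label{th1}
For every geometry, all families $\cP_1,\dots,\cP_l$, every distribution in $\cH$ and every $n\ge2$,
\[
\E\,\cE(f_n)\le c_1\cdot(\rho_n+\eps_n)^{1+\alpha}.
\]
The constant $c_1$ depends only on $l,b,p,C,\alpha$ and $c_0$. For $\alpha=0$ the same bound holds for $f_n^{LS}$.
\end{theorem}

\noindent\textbf{Remark 2.} In the setting of Remark 1 we have $H=0$ and therefore
\[
\E\,\cE(f_n^{LS})\le c_1\cdot n^{-\frac{p}{2p+4}}
\]
for all image sizes. Filling up the filters with zeros shows that $f_n^{LS}$ is then a network of Walter's first architecture. By his Lemma 5 it is also one of the second and third, with more layers and channels. Our estimate differs from his in its finite set of weights and in the splitting of the sample. We make no claim about least squares over all real weights.

\medskip
For the lower bounds let $\cR_n=\inf_{\hat f}\sup_{\cH}\E\,\cE(\hat f)$. The infimum is over all classifiers based on the sample, and these may depend on all parameters of $\cH$. For $k\le l-2$ put
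\[
N_k=\min\big\{\lfloor n_{k+1}/(3\delta_k)\rfloor^2,\ m_l\big\}.
\]
This number is large if the windows of level $k+1$ and the image are large.

\begin{definition}
Let $h\ge1$ and $N\ge2$. Operators $(P_a)_{a\in[N]^h}$ of size $m$ form an $(\eps,h,N)$\textbf{-cube} if for each $i\in[h]$ and all distinct $\beta,\beta'\in[N]$ there are $v\in[0,1]^m$ and $\tau,\tau'$ with $|\tau-\tau'|\ge\eps$ such that
\begin{equation}\label{cube}
P_a(v)=\tau\ \text{ whenever }a_i=\beta,\qquad P_a(v)=\tau'\ \text{ whenever }a_i=\beta'.
\end{equation}
\end{definition}
In particular, any $N\ge2$ operators with mutual distances of at least $\eps$ form an $(\eps,1,N)$-cube.

\begin{theorem}\label{th2}
There are constants $C_0=C_0(p)$ and $c_2=c_2(p,\alpha)>0$ such that the following holds for $C\ge C_0$, $c_0\ge8^\alpha$, every geometry and all families.

\noindent\textbf{a)} $\cR_n\ge c_2\cdot\rho_n^{1+\alpha}$.

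\noindent\textbf{b)} Let $\eps\in(0,1]$ and let $\cP_k$ contain an $(\eps,h,N)$-cube. Assume either $k\le l-1$ and $N=2$, or $k\le l-2$ and $N\le N_k$. Then
\[
\cR_n\ge\frac1{16}\cdot\min\Big\{\eps^{1+\alpha},\frac{h\lfloor\log_2N\rfloor}{n\eps}\Big\}.
\]

\noindent\textbf{c)} If $H=\log_2\M_k$ for some $k\le l-2$ with $N_k\ge2^n$, then
\[
c_2\cdot(\rho_n+\eps_n)^{1+\alpha}\le\cR_n\le c_1\cdot(\rho_n+\eps_n)^{1+\alpha}.
\]
\end{theorem}

\noindent\textbf{Remark 3.} Let $l\ge3$, fix $n_1$ and any family $\cP_1$, and use max-pooling on the other levels. By part c), the supremum of $\cR_n$ over the remaining parameters of the geometry has exactly the order \eqref{rate}. No regularity of $H$ is needed. Shattering dimensions of the family do not describe this order. For example, the $m$ order statistics are totally ordered and cannot shatter two points, but they contribute $\eps_n=\min\{1,(\log_2m/n)^{1/(2+\alpha)}\}$.

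\medskip
Part c) needs very large images because it covers all families. For the examples, part b) needs far less.

\begin{corollary}\label{co1}
Let $\alpha=0$, $c_0=1$ and $C\ge C_0$. For one $k<l$ let $\cP_k$ be one of the families (E1)--(E4), with $m=m_k\ge4$, and let the other families be $\{\max\}$. For (E3) and (E4) assume $k\le l-2$ and $N_k\ge m+4\sqrt n$. Then
\[
\cR_n\asymp n^{-\frac p{2p+4}}+\min\{1,\varphi_n\},\qquad
\varphi_n=\begin{cases}
n^{-1/(m+2)}&\text{for (E1)},\\
(m^{1/3}/n)^{1/2}&\text{for (E2)},\\
(m\log(2+n/m)/n)^{1/2}&\text{for (E3)},\\
(m\log(2n/m^3)/n)^{1/2}&\text{for (E4) if }m^3\le n,\\
(\log(2m^3/n)/n)^{1/3}&\text{for (E4) if }m^3>n.
\end{cases}
\]
The constants depend only on $l,b,p,C$, and for (E1) also on $m$. Both $f_n$ and $f_n^{LS}$ attain the upper bound in every geometry.
\end{corollary}

\noindent\textbf{Remark 4.} For $p<4$, unknown rank weights leave the rate $n^{-p/(2p+4)}$ unchanged as long as $\log m\le n^{(4-p)/(2p+4)}$. On the other hand, if $m\ge n^{1/3}$, then $\cR_n\ge c\cdot n^{-1/3}$ without any condition on $N_k$. This follows from Theorem \ref{th2} b) with $\eps=n^{-1/3}/4$, applied to the cube of Lemma \ref{le4} restricted to $[2]^h$. So for $p>4$ and such windows no classifier attains the exponent in \eqref{walter}.

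\begin{theorem}\label{th3}
Let $\cP_l=\{\max\}$, and for each $k<l$ let $\cP_k$ be $\{\max\}$, (E3) or (E4). Then for every geometry, every distribution in $\cH$ and every $n\ge2$,
\[
\E\,\cE(f_n^{sub})\le c_3\cdot\big(\log(nM)\big)^{\frac{3(1+\alpha)}{2+\alpha}}\cdot(\rho_n+\eps_n)^{1+\alpha},
\]
where $c_3$ depends only on $l,b,p,C,\alpha$ and $c_0$.
\end{theorem}

\noindent\textbf{Remark 5.} None of the classifiers uses $b,p,C,\alpha$ or $c_0$, and $f_n^{sub}$ does not use the families either. As in Walter (2021), the geometry is known and the empirical risk is minimized exactly. We do not address the computational cost of this minimization.

\section{Summary}
The rate $n^{-p/(2p+4)}$ holds in the hierarchical model with local max-pooling without logarithmic factors and uniformly in the image size. If the pooling is unknown, one term must be added, and it is determined by the supremum norm entropy of the pooling family. In large geometries this term is necessary for every family on the levels $k\le l-2$. For arbitrary families on the last two levels, or in small geometries, our upper bound still holds, but we have not shown that it is sharp.

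\section*{References}
{\small\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Attias, I. and Kontorovich, A. (2021). Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763.
\item Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 608--633.
\item B\'ar\'any, I. and Pach, J. (1992). On the number of convex lattice polygons. \emph{Combin. Probab. Comput.} 1, 295--302.
\item Batcher, K. E. (1968). Sorting networks and their applications. \emph{AFIPS Spring Joint Computer Conference}, 307--314.
\item Beknazaryan, A. (2022). Function approximation by deep neural networks with parameters $\{0,\pm\frac12,\pm1,2\}$. \emph{J. Stat. Theory Pract.} 16.
\item Dutta, A., Safran, I. and Valiant, P. (2026). The median is easier than it looks: approximation with a constant-depth, linear-width ReLU network. arXiv:2602.07219.
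\item Girshick, R., Iandola, F., Darrell, T. and Malik, J. (2015). Deformable part models are convolutional neural networks. \emph{CVPR}.
\item Jarn\'ik, V. (1926). \"Uber die Gitterpunkte auf konvexen Kurven. \emph{Math. Z.} 24, 500--518.
\item Kohler, M., Krzy\.zak, A. and S\"anger, A. (2024). Learning of deep convolutional network image classifiers via stochastic gradient descent and over-parametrization. arXiv:2404.07128.
\item Kohler, M., Krzy\.zak, A. and Walter, B. (2020). On the rate of convergence of image classifiers based on convolutional neural networks. arXiv:2003.01526.
\item Kohler, M., Krzy\.zak, A. and Walter, B. (2024). Analysis of the rate of convergence of an over-parametrized convolutional neural network image classifier learned by gradient descent. arXiv:2405.07619.
\item Kohler, M. and Langer, S. (2020). Statistical theory for image classification using deep convolutional neural networks with cross-entropy loss under the hierarchical max-pooling model. arXiv:2011.13602.
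\item Kohler, M. and Walter, B. (2022). Analysis of convolutional neural network image classifiers in a rotationally symmetric model. arXiv:2205.05500.
\item Kolesnikov, A. and Lampert, C. H. (2016). Seed, expand and constrain: three principles for weakly-supervised image segmentation. \emph{ECCV}.
\item Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2), 3--86.
\item McShane, E. J. (1934). Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40, 837--842.
\item Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
\item Ou, W. and B\"olcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. Preprint.
\item Sabato, S. and Tishby, N. (2012). Multi-instance learning with any hypothesis class. \emph{J. Mach. Learn. Res.} 13. arXiv:1107.2021.
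\item Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist.} 32, 135--166.
\item Vardi, G., Shamir, O. and Srebro, N. (2022). The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.
\item Walter, B. (2021). Analysis of convolutional neural network image classifiers in a hierarchical max-pooling model with additional local pooling. arXiv:2106.05233.
\item Yager, R. R. (1988). On ordered weighted averaging aggregation operators in multicriteria decisionmaking. \emph{IEEE Trans. Systems Man Cybernet.} 18, 183--190.
\item Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 103--114.
\item Zhang, Z., Shi, L. and Zhou, D.-X. (2025). Optimal convergence rates of deep neural network classifiers. arXiv:2506.14899.
\end{list}}

\newpage
\begin{center}{\LARGE\bfseries Supplementary material}\end{center}
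\appendix

\noindent Sections A and B prove Theorems \ref{th1} and \ref{th2}. They use the approximation results of Section C and two standard statistical lemmas from Section F. Section D proves Theorem \ref{th3}, and Section E proves Corollary \ref{co1}. Unless stated otherwise, constants depend only on $l,b,p,C,\alpha,c_0$.

\section{Proof of Theorem \ref{th1}}
On $D_f$ we have $|\eta-1/2|\le\|f-\eta\|_\infty$, so \eqref{margin} gives
\begin{equation}\label{bias}
\cE(f)\le2c_0\|f-\eta\|_\infty^{1+\alpha}.
\end{equation}
It also gives $\PROB\{X\in D_f\}\le c_0t^\alpha+\cE(f)/(2t)$ for all $t>0$, and hence
\[
\PROB\{X\in D_f\}\le(c_0+1)\cdot\cE(f)^{\alpha/(1+\alpha)}.
\]
The left side is the second moment of the difference between the misclassification losses of $f$ and $\eta$. So Lemma \ref{le5} applies with $\theta=\alpha/(1+\alpha)$. An empirical minimizer $\hat f$ over a finite class $\F$, computed on either part of the sample, therefore satisfies
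\begin{equation}\label{erm}
\E\,\cE(\hat f)\le3\min_{f\in\F}\cE(f)+c\Big(\frac{\log(2|\F|)}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}.
\end{equation}

Put $\eps=\rho_n+\eps_n$. Then
\begin{equation}\label{budget}
\eps^{-4/p}\le n\eps^{2+\alpha},\qquad H(\eps)\le n\eps^{2+\alpha},\qquad\log(2n^3)\le c\rho_n^{-4/p}\le cn\eps^{2+\alpha}.
\end{equation}
Since $\cE\le1$, we may assume that $\eps\le1/4$ and that $n$ exceeds any given constant. Let $j=\lfloor1/\eps\rfloor$, so that $\eps\le1/j\le2\eps$.

Approximate each $g_{k,s}$ within $\eps$ by the network of Lemma \ref{le1}, and each $P_{k,s}$ within $2\eps$ by an element of $\cP_k(j)$. The first layer of block $k$ copies the arguments of the $g_{k,s}$ into separate channels. The following layers run the $b_k$ networks in parallel. Their outputs are nonnegative, so identity layers can be added to equalize the depths. By Lemma \ref{le2} we obtain $f\in\F(\kappa,z,j)$ with
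\[
\|f-\eta\|_\infty\le c\eps,\qquad\kappa\le c,\qquad z\le c\eps^{-4/p}.
\]
Because $\eps^{-4/p}\le n^{2/3}$ and $j\le\sqrt n$, the triple $(\kappa,z,j)$ lies in $[n]^3$. By \eqref{cardF} and \eqref{budget},
\[
\log(2|\F(\kappa,z,j)|)\le cn\eps^{2+\alpha}.
\]
By \eqref{bias} and \eqref{erm}, the function chosen from this class has expected excess risk at most $c\eps^{1+\alpha}$. Now apply \eqref{erm} to the $n^3$ candidates, conditionally on the first part of the sample. The last inequality of \eqref{budget} yields $\E\,\cE(f_n)\le c\eps^{1+\alpha}$.

For $f_n^{LS}$ let $\alpha=0$ and $Z_f=|Y-\clip(f(X))|^2-|Y-\eta(X)|^2$. Then
\[
|Z_f|\le1,\qquad \E Z_f=\E|\clip(f(X))-\eta(X)|^2,\qquad \E Z_f^2\le4\,\E Z_f.
\]
The same two applications of Lemma \ref{le5}, now with $\theta=1$, give $\E|\clip(f_n^{LS}(X))-\eta(X)|^2\le c\eps^2$. Since $\cE(f)\le2\,\E|\clip(f(X))-\eta(X)|$, the Cauchy--Schwarz inequality completes the proof. \hfill$\Box$

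\section{Proof of Theorem \ref{th2}}
We construct functions and images to which Lemma \ref{le6} applies. We use one feature on each level and omit the index $s$. All pooling operators are maxima unless stated otherwise.

Fix a smooth function $\chi:\R\to[0,1]$ with bounded derivatives, with $\chi([0,1])=[0,1]$ and with $\chi(t)=t$ on $[1/4,3/4]$. Call level $i$ \emph{passive} if $g_i(t)=\chi(t_1)$. We use two facts.
\begin{itemize}
\item[(A)] If the levels $1,\dots,k$ are passive, then every array in $[0,1]^{I_k}$ equals $y_k$ for some image. This follows by induction, since $\chi$ is onto and any $z_i$ is obtained by making $y_i$ constant on each window. Consequently, for any vectors $v_u\in[0,1]^{m_k}$ $(u\in J_k)$ there is an image, not depending on $P_k$, with $z_k(u)=P_k(v_u)$ for all $u$. The choice $v_u=t\one$ gives $z_k(u)=t$.
\item[(B)] Put $U_l=I_l$ and $U_j=\bigcup_{u\in U_{j+1}}N^{(j)}_u$ for $j<l$. Then $\one\in U_j\subseteq I_j$ and $|U_j|\ge m_l$. Suppose that all levels above $j$ are passive, that $P_j,\dots,P_l$ are maxima and that $y_j$ has values in $[1/4,3/4]$. Then $\eta(x)=\max_{u\in U_j}y_j(u)$.
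\end{itemize}

\noindent\textbf{a)} Let $K=\lceil n^{1/((2+\alpha)p+4)}\rceil$, $\eps=K^{-p}$ and $r=K^4$. Divide $[1/2,1]^4$ into $r$ equal cubes with centers $t^1,\dots,t^r$, and put $t^0=\one/4$. Let $\psi:\R^4\to[0,1]$ be smooth, supported in $(-1,1)^4$, with $\psi(0)=1$. For $\omega\in\{-1,1\}^r$ put
\[
g_1(t)=\frac12-\frac\eps8+\frac14\psi\big(4(t-t^0)\big)+\frac\eps4\sum_{i:\,\omega_i=1}\psi\big(4K(t-t^i)\big),
\]
and let the other levels be passive. The bumps have disjoint supports, so $g_1$ has values in $[3/8,3/4]$. The derivatives of order $q$ of the last term are bounded by $c\eps K^q$ and have Lipschitz constant at most $c\eps K^{q+1}$, where $c=c(p)$. Since $\eps K^p=1$, the function $g_1$ is $(p,C_0)$-smooth.

Let $x_i$ be the image whose pixels at $\one$, $\one+\delta_0e_1$, $\one+\delta_0e_2$, $\one+\delta_0\one$ are the entries of $t^i$, and whose other pixels are zero. At every $u\ne\one$ the fourth argument of $g_1$ vanishes, so $y_1(u)=1/2-\eps/8$. By (B), $\eta(x_i)=g_1(t^i)$. This equals $1/2+\omega_i\eps/8$ for $i\ge1$ and $3/4-\eps/8$ for $i=0$. We have $r/(n\eps)\ge\eps^{1+\alpha}$ and $\eps\ge2^{-p}\rho_n$, so Lemma \ref{le6} gives the claim.

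\medskip
\noindent\textbf{b)} Let the levels $1,\dots,k$ be passive, let $P_k=P_a$ run through the cube, and write $\delta=\delta_k$. We begin with the case $k\le l-2$, $N\le N_k$. By passing to a subcube we may assume that $N$ is a power of two.

\emph{In the first step} we make level $k+1$ compute differences. Let
\begin{equation}\label{gate}
g_{k+1}(t)=\tfrac12+\tfrac14(t_1-t_2)t_3t_4\qquad(t\in[0,1]^4).
\end{equation}
Multiplying by a fixed smooth cutoff function extends this to a $(p,C_0)$-smooth map $\R^4\to[0,1]$.

Each window of level $k+1$ is a subset of $J_k$ and contains at least $N$ disjoint squares of side $3\delta$. The \emph{anchor} of a square $u_0+\{0,\dots,3\delta-1\}^2$ is $u=u_0+\delta\one$, and its \emph{marks} are $u$, $u+\delta e_1$, $u+\delta e_2$, $u+\delta\one$. To \emph{store} a pair of vectors $(v,v')$ in the square means to give $z_k$ the values $P_a(v),P_a(v'),1,1$ at the marks. All other values of $z_k$ are set to zero. By (A), every assignment of pairs to squares is realized by an image which does not depend on $a$.

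Marks of different squares have distance at least $2\delta$ in the maximum norm. So the four arguments of $y_{k+1}(u')$ involve the marks of at most one anchor $u$. The factor $t_3t_4$ vanishes unless $u'=u$ or $u'=u-\delta e_2$, and in the second case $t_1=t_2=0$. Thus $y_{k+1}=1/2$ except at the anchors in use. Max-pooling over a window therefore returns $1/2+D(a)/4$, where
\[
D(a)=\max\big(\{0\}\cup\{P_a(v)-P_a(v'):(v,v')\text{ is stored in the window}\}\big)\in[0,1].
\]

\emph{In the second step} we build a window which tests whether $a_i=\beta$. For each $\beta'\ne\beta$ take $v,\tau,\tau'$ from \eqref{cube}. Store $(v,\tau\one)$ if $\tau'>\tau$, and $(\tau\one,v)$ otherwise. If $a_i=\beta$, then all $N-1$ differences vanish. If $a_i=\beta'\ne\beta$, then the difference belonging to $\beta'$ equals $|\tau-\tau'|$. Hence this \emph{test window} satisfies
\[
D(a)=0\ \text{ if }a_i=\beta,\qquad D(a)\ge\eps\ \text{ if }a_i\ne\beta.
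\]
A \emph{neutral window} stores only $(\eps\one,0)$ and has $D(a)=\eps$ for all $a$.

\emph{In the third step} we read off digits. Let $g_{k+2}(t)=\chi(1+\eps/8-t_1)$, and let all later levels be passive. Write $D_u$ for the function $D$ of the window $N_u^{(k+1)}$. Then $y_{k+2}(u)=1/2+\eps/8-D_u(a)/4\in[1/4,3/4]$, and (B) gives
\[
\eta_a(x)=\frac12+\frac\eps8-\frac14\min_{u\in U_{k+2}}D_u(a).
\]
Identify $[N]$ with $\{-1,1\}^{\log_2N}$, so that $a=(a_{i,j})$ is a vector of $r=h\log_2N$ signs. To define the image $x_{i,j}$, give the set $U_{k+2}$ one test window for $(i,\beta)$ for each of the $N/2$ values $\beta$ with $\beta_j=1$. Make all other windows neutral. Since $|U_{k+2}|\ge N$, at least one window of $U_{k+2}$ is neutral. The minimum above is then $0$ if $a_{i,j}=1$, and it is exactly $\eps$ otherwise. That is,
\[
\eta_a(x_{i,j})=\tfrac12+a_{i,j}\cdot\tfrac\eps8.
\]
For $x_0$ store $(\one,0)$ in every window. Then $\eta_a(x_0)=1/4+\eps/8\le3/8$ for all $a$. Lemma \ref{le6} gives the claim.

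Now let $k\le l-1$ and $N=2$. Subtract $\eps/8$ from \eqref{gate} and let all later levels be passive. Use only the anchor $\one$, whose marks lie in $J_k$ in every geometry. As before, $y_{k+1}$ is constant, now equal to $1/2-\eps/8$, away from the anchor. For $x_i$ store the pair from the second step with $\beta=1$ and $\beta'=2$, but give the third mark the value $\eps/|\tau-\tau'|\le1$. By (B), $\eta_a(x_i)$ equals $1/2-\eps/8$ if $a_i=1$ and $1/2+\eps/8$ if $a_i=2$. For $x_0$ store $(\one,0)$, which gives $\eta_a(x_0)=3/4-\eps/8$. Lemma \ref{le6} applies with $r=h$.

\medskip
\noindent\textbf{c)} The upper bound is Theorem \ref{th1}. By a) we may assume $\eps_n>0$. For $\eps=\eps_n/2$ we have $\log_2\M_k(\eps)>n\eps^{2+\alpha}$. So $N=\min\{\M_k(\eps),2^n\}$ satisfies $2\le N\le N_k$ and
\[
\lfloor\log_2N\rfloor\ge\tfrac12\log_2N\ge\tfrac12n\eps^{2+\alpha}.
\]
Part b) with $h=1$ gives $\cR_n\ge\eps^{1+\alpha}/32$. Together with a) this proves the claim. \hfill$\Box$

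\section{An approximation result for convolutional neural networks}
We describe networks as programs acting on real \emph{registers}. A \emph{step} replaces registers by affine combinations of registers with coefficients in $\A$, or by the positive parts of such combinations. If each register $t$ is stored as $(\sigma(t),\sigma(-t))$, then a step is one ReLU layer with weights in $\A$. The following operations need a bounded number of registers.
\begin{itemize}
\item[(R1)] Absolute values, and maxima and minima of two registers, take $O(1)$ steps.
\item[(R2)] Producing a given number with $L$ binary digits before and after the point, or multiplying by it, takes $O(L)$ steps by Horner's scheme.
\item[(R3)] Evaluating a fixed polynomial on a fixed bounded cube within $\eps$ takes $O(\log(2/\eps))$ steps.
\end{itemize}
For (R3) we use the following identity of Yarotsky (2017). For $u_0\in[0,1]$ and $u_{i+1}=\frac12\min\{u_i,4^{-i}-u_i\}$ one has $u_0^2=u_0-\sum_{i\ge1}u_i$ and $0\le u_i\le4^{-i}$. Keeping $4^{-i}$ in a register, we obtain squares within $4^{-L}$ in $O(L)$ steps. Products follow by scaling and polarization, and the coefficients are rounded and handled by (R2).

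\begin{lemma}\label{le1}
Let $g:\R^4\to[0,1]$ be $(p,C)$-smooth and let $\eps\in(0,1]$. There is a ReLU network $\bar g$ with weights in $\A$, values in $[0,1]$, width at most $c$ and depth at most $c\eps^{-4/p}$ such that $|\bar g-g|\le\eps$ on $[0,1]^4$. Here $c$ depends only on $p$ and $C$.
\end{lemma}

\noindent\textbf{Proof.} It suffices to achieve the error $c\eps$. Let $K\ge1$ be the smallest power of two with $K^{-p}\le\eps$, and let $\tau$ be the integer power of two in $(K^{-p}/2,K^{-p}]$. Put $Q=q+1$, $\Lambda=\{-Q,\dots,K+Q\}^4$ and $a_i=\tau\lfloor g(i/K)/\tau\rfloor\in[0,1]$ for $i\in\Z^4$.

\emph{Interpolation.} Interpolate a sequence on $\Z$ by using, on each interval $[j,j+1]$, the Lagrange polynomial with nodes $j-Q+1,\dots,j+Q$. This scheme has the form $(\xi_i)\mapsto\sum_i\xi_i\phi(\cdot-i)$. The kernel $\phi$ is even, continuous, piecewise polynomial with integer knots, and zero outside $(-Q,Q)$. The scheme reproduces polynomials of degree at most $q$. Put
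\[
S(x)=\sum_{i\in\Lambda}a_i\prod_{j=1}^4\phi(Kx_j-i_j)\qquad(x\in[0,1]^4).
\]
Only the at most $(2Q)^4$ indices with $\|Kx-i\|_\infty<Q$ contribute, and all such $i\in\Z^4$ lie in $\Lambda$. For them, $a_i$ differs by at most $cK^{-p}$ from the value at $i/K$ of the Taylor polynomial of $g$ at $x$ of degree $q$. Hence $|S-g|\le c\eps$.

\emph{Listing the coefficients.} Let $\Delta$ be the forward difference in $i_1$. We have
\[
\Delta^qg(i/K)=K^{-q}\int_{[0,1]^q}\partial_1^qg\big((i+(t_1+\dots+t_q)e_1)/K\big)\,dt,
\]
and so $|\Delta^{q+1}g(i/K)|\le CK^{-p}$. Thus $\Delta^{q+1}a_i$ is $\tau$ times an integer of modulus at most $2C+2^{q+1}$.

The program runs through $\Lambda$ row by row in the direction $e_1$. It holds $\tau$, the numbers $\Delta^0a_i,\dots,\Delta^qa_i$ and the vector $Kx-i$ in registers. A move from $i$ to $i+e_1$ replaces $\Delta^ra_i$ by $\Delta^ra_i+\Delta^{r+1}a_i$ for $r\le q$ and decreases $Kx_1-i_1$ by one. For $r=q$ this adds a bounded integer multiple of $\tau$, so a move takes $O(1)$ steps. By (R2), setting up the registers at the start of a row takes $O(\log(2K))$ steps. The whole pass takes $O(K^4)$ steps.

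\emph{Selecting the coefficients.} For each residue class $\mu\in(\Z/(2Q+1)\Z)^4$ we keep five more registers, with initial values $A_\mu=0$ and $V_{\mu,1}=\dots=V_{\mu,4}=Q$. At an index $i\in\mu$ the program performs
\[
A_\mu\leftarrow\max\big\{A_\mu,\min\{a_i,\,Q+1-\|Kx-i\|_\infty\}\big\},\qquad
V_{\mu,j}\leftarrow\min\{V_{\mu,j},|Kx_j-i_j|\}.
\]
This takes $O(1)$ steps per index.

Suppose that some $i\in\mu\cap\Lambda$ has $\|Kx-i\|_\infty<Q$. Then all other $i'\in\mu$ have $\|Kx-i'\|_\infty>Q+1$, and at the end $A_\mu=a_i$ and $V_{\mu,j}=|Kx_j-i_j|$. If there is no such $i$, then $V_{\mu,j}=Q$ for some $j$, because $\mu\cap\Lambda$ is a product set. Therefore, at the end of the pass,
\[
S(x)=\sum_\mu A_\mu\prod_{j=1}^4\phi(V_{\mu,j}).
\]
For $t\ge0$, the value $\phi(t)$ is a linear combination of positive powers of $\sigma(1-t),\dots,\sigma(Q-t)$. So $S(x)$ is a fixed polynomial in the bounded quantities $A_\mu$ and $\sigma(r-V_{\mu,j})$, $r\in[Q]$. We evaluate it by (R3) and apply $\clip$. The total number of steps is $O(K^4+\log(2/\eps))=O(\eps^{-4/p})$. \hfill$\Box$

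\medskip
The next lemma extends Lemma 6 of Walter (2021) to general pooling operators.

\begin{lemma}\label{le2}
In Definition \ref{de2} replace all $g_{k,s}$ and $P_{k,s}$ by $[0,1]$-valued maps which differ from them by at most $\gamma$ on $[0,1]^4$ and $[0,1]^{m_k}$, respectively. Then $\eta$ changes by at most $c\gamma$, where $c$ depends only on $l,p,C$.
\end{lemma}

\noindent\textbf{Proof.} Each $g_{k,s}$ is Lipschitz continuous for the maximum norm with a constant $L=L(p,C)$. For $p=1$ this is the definition. For $p>1$, the Taylor polynomial of degree $q$ at any point is bounded by $1+c(p)C$ on the unit ball around that point. By equivalence of norms its coefficients are bounded, and so is the gradient.

Let $E_k$ be the largest error after the pooling of level $k$. The original pooling operators are nonexpansive, so $E_0=0$ and $E_k\le LE_{k-1}+2\gamma$. \hfill$\Box$

\section{Replacing pooling layers by convolutions}
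A large window cannot be sorted with few channels. For rank weights we therefore count how many entries exceed each of $K$ thresholds and sort only the counts. Merging them with the quantiles of the weights avoids $K^2$ pairwise comparisons.

\begin{lemma}\label{le3}
Let $m=\nu^2$ and let $K\ge2$ be a power of two. Let $P$ be the maximum, an element of (E3), or an element of (E4), and put $\kappa=1$, $\kappa=m$ or $\kappa=\min\{m,K\}$, respectively. There is a block with filter size $\nu$, $O(\kappa)$ channels, $O(\log^2(mK))$ layers and $O(\kappa\log^2(mK))$ nonzero weights with the following property. For every $[0,1]$-valued array and every square $u+\{0,\dots,\nu-1\}^2$ in its domain, the output at $u$ is a $[0,1]$-valued function of the entries $v$ on this square, and it differs from $P(v)$ by at most $2/K$.
\end{lemma}

\noindent\textbf{Proof.} Every neuron below has a bounded number of nonzero weights, so we only count channels and layers. We apply $\clip$ at the end. By Batcher (1968), $r\ge2$ numbers can be sorted in $O(\log^2r)$ rounds of disjoint comparisons. By (R1) this takes $O(r)$ channels and $O(\log^2r)$ layers.

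The sums $S_a(u)$ of $a$ consecutive entries satisfy
\[
S_{2a}(u)=S_a(u)+S_a(u+ae_1),\qquad S_{a+1}(u)=S_a(u)+S_1(u+ae_1).
\]
Following the binary expansion of $\nu$ in each of the two directions, we obtain the sum over the square with $O(1)$ channels and $O(\log(2m))$ layers. The same recursion with maxima in place of sums settles the first case.

For (E3), copy the $m$ entries into separate channels, subtract the costs rounded to multiples of $1/K$, and take the maximum along a binary tree. For (E4) with $m\le K$, copy and sort the entries, multiply by the weights rounded to multiples of $K^{-2}$, and add along a binary tree.

It remains to treat (E4) with $m>K$. Put $W(r)=w_1+\dots+w_r$, $W(0)=0$ and $Z(t)=|\{j:v_j>t\}|$. Then $P(v)=\int_0^1W(Z(t))\,dt$. For $i\in[K]$ define
\[
T_i=\sum_{j=1}^m\clip(Kv_j-i+1),\qquad \xi_i=\min\{r\in[m]:W(r)\ge i/K\},
\]
and let $\tilde W(t)=\frac1K\sum_{j=1}^K\clip(t-\xi_j+1)$. The function $\tilde W$ is nondecreasing with values in $[0,1]$, and $\tilde W(r)=\lfloor KW(r)\rfloor/K$ for $r=0,\dots,m$. Moreover $Z(i/K)\le T_i\le Z((i-1)/K)$. Hence
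\[
\bar P(v)=\frac1K\sum_{i=1}^K\tilde W(T_i)
\]
lies between the lower and the upper Riemann sum with step $1/K$ of the nonincreasing function $\tilde W\circ Z$. These sums differ by at most $1/K$, so $|\bar P(v)-P(v)|\le2/K$.

For a list $a$ of length $r$ put
\[
G(a)=\sum_{i<j}|a_i-a_j|=\sum_{i=1}^r(r+1-2i)\,a_{(i)}.
\]
For the concatenated list $(T,\xi)$ we have $G(T,\xi)=G(T)+G(\xi)+\sum_{i,j}|T_i-\xi_j|$. Also $G(\xi-\one)=G(\xi)$ and $\clip(t)=(1+|t|-|t-1|)/2$. Therefore
\[
\bar P(v)=\frac12+\frac{G(T,\xi-\one)-G(T,\xi)}{2K^2}.
\]
By (R2) and the summation above, all $T_i$ and $\xi_i$ are computed in parallel with $O(K)$ channels and $O(\log(mK))$ layers. Two sorts of $2K$ numbers, multiplications by (R2) and a summation tree then give $\bar P(v)$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{th3}.} Put $\eps=\rho_n+\eps_n$ and $\lambda=\log(nM)>1$. We may assume $\eps\le1/4$. Let $K$ be the power of two in $[1/\eps,2/\eps)$, so that $\log(m_kK)\le c\lambda$ for $k<l$. In Lemma \ref{le3} we have $\kappa\le c(1+H(\eps))$. This is trivial for the maximum and for $m_k=1$, and otherwise it follows from Lemma \ref{le4}.

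Block $k$ first computes the approximations of the $g_{k,s}$ as in Section A. If $k<l$, it then applies Lemma \ref{le3} to its $b_k$ features in parallel. The subsampling layer selects for each $u\in J_k$ the output belonging to $N^{(k)}_u$. By Lemma \ref{le2} and \eqref{budget} we obtain $f\in\G(t)$ with
\[
\|f-\eta\|_\infty\le c\eps,\qquad t\le c\big(\eps^{-4/p}+(1+H(\eps))\lambda^2\big)\le cn\eps^{2+\alpha}\lambda^2.
\]
If $t>n$, then $\eps^{2+\alpha}\lambda^2\ge1/c$, and the claim holds because $\cE\le1$. Otherwise \eqref{cardG} gives $\log(2|\G(t)|)\le cn\eps^{2+\alpha}\lambda^3$. The claim then follows from \eqref{bias} and two applications of \eqref{erm}, as in Section A. \hfill$\Box$

\section{Bounds on the packing numbers}
\begin{lemma}\label{le4}
Let $m\ge4$ and $\eps\in(0,1/4]$. Each of the families (E1)--(E4) contains an $(\eps,h,N)$-cube with $N\le m+1/\eps$ such that the packing number $\M(\eps)$ of the family satisfies
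\[
\log\M(\eps)\asymp h\log N\asymp\begin{cases}
\eps^{-m}&\text{for (E1)},\\
m^{1/3}&\text{for (E2)},\\
m\log(1/\eps)&\text{for (E3)},\\
\min\{m,\frac1\eps\}\cdot\log\big(1+\max\{m\eps,\frac1{m\eps}\}\big)&\text{for (E4)}.
\end{cases}
\]
For (E1) and (E2) we have $N=2$. The constants are absolute, except that for (E1) they depend on $m$.
\end{lemma}

\noindent\textbf{Proof.} The elements of a cube have mutual distances of at least $\eps$, so $\M(\eps)\ge N^h$. It remains to construct the cubes and to bound $\M(\eps)$ from above. Put $K=\lfloor1/\eps\rfloor$.

(E1) The $1$-Lipschitz maps $[0,1]^m\to[0,1]$ have $\eps$-entropy at most $c(m)\eps^{-m}$ (Kolmogorov and Tikhomirov (1959)). Choose $h\ge\eps^{-m}/16$ points with mutual distances of at least $\eps$ in $[0,\frac14]\times[\frac34,1]\times[0,1]^{m-2}$. Assign to each of them either $1/2$ or $1/2+\eps$, and assign $t$ to $t\one$. The value at a chosen point $v$ lies between $v_1$ and $v_2$, so every such assignment is $1$-Lipschitz. It has a $1$-Lipschitz extension to $[0,1]^m$ (McShane (1934)), which becomes a pooling operator after applying $\clip$. These operators form a cube.

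(E2) The grid $[\nu]^2$ contains the vertices of a convex polygon with $h+1\ge\max\{4,c\nu^{2/3}\}$ vertices (Jarn\'ik (1926)). Fix one vertex, add any subset of the others, and let $S$ be the set of lattice points in the convex hull. A vertex belongs to $S$ exactly if it was chosen. Evaluating at the unit vectors of the vertices shows that these sets give an $(\eps,h,2)$-cube.

The upper bound is a standard count of convex lattice polygons, cf.\ B\'ar\'any and Pach (1992). A set $S$ is determined by the lexicographically smallest vertex of its convex hull and by the multiset of the edge vectors of the hull. These vectors have total $\ell_1$-length at most $4\nu$. So for each $t>0$ the number of sets is at most
\[
\nu^2e^{4\nu t}\prod_{w\in\Z^2\setminus\{0\}}\big(1-e^{-t\|w\|_1}\big)^{-1}.
\]
The logarithm of the product equals $\sum_{r\ge1}\frac4r\sum_{j\ge1}je^{-trj}\le\sum_{r\ge1}4/(r^3t^2)$. The choice $t=\nu^{-1/3}$ gives $\log\M(\eps)\le c\nu^{2/3}=cm^{1/3}$.

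(E3) The distance of two operators is at most that of their cost vectors, so $\M(\eps)\le(K+1)^m$. Since $P(e_j)=1-\gamma_j$, the costs in $\{0,\eps,\dots,K\eps\}^{m-1}\times\{0\}$ give an $(\eps,m-1,K+1)$-cube.

(E4) With $W(j)=w_1+\dots+w_j$ and $v_{(m+1)}=0$ we have $P(v)=\sum_jW(j)(v_{(j)}-v_{(j+1)})$ and $W(j)=P(e_1+\dots+e_j)$. So the distance of two operators is $\max_{j<m}|W(j)-W'(j)|$. On a packing, the map $W\mapsto(\lfloor W(j)/\eps\rfloor)_{j<m}$ is thus injective, and its values are nondecreasing sequences in $\{0,\dots,K\}$. Put
\[
h=\min\{m-1,K\},\quad A=\lfloor(m-1)/h\rfloor,\quad B=\lfloor K/h\rfloor,\quad N=1+\max\{A,B\}.
\]
Then $\M(\eps)\le\binom{m-1+K}{h}\le(e(N+1))^h$.

Since $\min\{A,B\}=1$, there are exactly $N$ nondecreasing sequences $(\zeta_1,\dots,\zeta_A)$ in $\{0,\dots,B\}$. For each $i\in[h]$ choose one of them and put
\[
W((i-1)A+j)=\eps\cdot((i-1)B+\zeta_j)\qquad(j\in[A]).
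\]
Put $W(j)=1$ for $j>hA$. As $hA<m$ and $\eps hB\le1$, this defines rank weights. The vectors $e_1+\dots+e_j$ show that the resulting operators form an $(\eps,h,N)$-cube. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Corollary \ref{co1}.} Solving $H(\eps)\asymp n\eps^2$ by means of Lemma \ref{le4} gives $\eps_n\asymp\min\{1,\varphi_n\}$. For (E1)--(E3) this is immediate. For (E4) write $\eps=u/m$. If $m^3\le n$, the relation becomes $u^2\asymp(m^3/n)\log(1+1/u)$, with solution $u^2\asymp(m^3/n)\log(2n/m^3)$. If $m^3>n$, it becomes $u^3\asymp(m^3/n)\log(1+u)$, with solution $u^3\asymp(m^3/n)\log(2m^3/n)$.

The upper bounds now follow from Theorem \ref{th1}. If $\eps_n\le\rho_n$, the lower bound is Theorem \ref{th2} a). Otherwise put $\eps=\eps_n/4\ge1/(4\sqrt n)$. The cube of Lemma \ref{le4} has $N\le m+4\sqrt n$ and $h\lfloor\log_2N\rfloor\ge cH(\eps)>cn\eps^2$. Theorem \ref{th2} b) yields $\cR_n\ge c\eps_n$. \hfill$\Box$

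\section{Auxiliary results}
Both lemmas are standard. We prove them in the form used above.

\begin{lemma}\label{le5}
Let $\F$ be finite. For $f\in\F$ let $Z_f$ be a function of $(X,Y)$ with $|Z_f|\le1$, $\mu_f=\E Z_f\ge0$ and $\E Z_f^2\le B\mu_f^\theta$, where $\theta\in[0,1]$ and $0^0=1$. Let $\hat f$ minimize the empirical mean $\hat\mu_f$ of $Z_f$ over $n$ observations. Then
\[
\E\mu_{\hat f}\le3\min_{f\in\F}\mu_f+c(B,\theta)\cdot\Big(\frac{\log(2|\F|)}n\Big)^{1/(2-\theta)}.
\]
\end{lemma}

\noindent\textbf{Proof.} Let $t>0$ and $\tau=(\log(2|\F|)+t)/n$. By Bernstein's inequality and the union bound, with probability at least $1-e^{-t}$,
\[
|\hat\mu_f-\mu_f|\le\sqrt{2B\mu_f^\theta\tau}+2\tau\qquad\text{for all }f\in\F.
\]
For $\tau\le1$, Young's inequality bounds the right side by $\mu_f/2+c\tau^{1/(2-\theta)}$. Since $\hat\mu_{\hat f}\le\hat\mu_f$, we get $\mu_{\hat f}\le3\mu_f+4c\tau^{1/(2-\theta)}$ for all $f$. If we take $c\ge1$, this holds trivially for $\tau>1$. Integrating over $t$ gives the claim. \hfill$\Box$

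\medskip
The last result is a version of Assouad's lemma.

\begin{lemma}\label{le6}
Let $c_0\ge8^\alpha$, $\eps\in(0,1]$ and $r\in\N$. Let $\eta_\omega$, $\omega\in\{-1,1\}^r$, satisfy Definition \ref{de2}. Suppose that there are images $x_0,\dots,x_r$ with $\eta_\omega(x_i)=1/2+\omega_i\eps/8$ for $i\in[r]$, and that $\eta_\omega(x_0)$ does not depend on $\omega$ and differs from $1/2$ by at least $1/8$. Then
\[
\cR_n\ge\frac1{16}\min\Big\{\eps^{1+\alpha},\frac r{n\eps}\Big\}.
\]
\end{lemma}

\noindent\textbf{Proof.} The images are necessarily distinct. Give each of $x_1,\dots,x_r$ the mass $w=\min\{\eps^\alpha/r,1/(n\eps^2)\}$, and give the remaining mass to $x_0$. The left side of \eqref{margin} is zero for $t<\eps/8$ and at most $\eps^\alpha$ for $t<1/8$. It is therefore always at most $(8t)^\alpha$, so all $2^r$ distributions belong to $\cH$.

If $\omega$ and $\omega'$ differ in one sign, the Kullback--Leibler divergence between the laws of the samples is at most
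\[
nw\cdot\frac{(\eps/4)^2}{1/4-\eps^2/64}\le\frac4{15}.
\]
By Pinsker's inequality their total variation distance is at most $1/2$. Hence, for uniformly distributed $\omega$, every classifier disagrees with the Bayes rule at $x_i$ with probability at least $1/4$, for each $i\in[r]$. Each disagreement adds $w\eps/4$ to the excess risk. Thus $\cR_n\ge rw\eps/16$. \hfill$\Box$

\end{document}
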